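\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Waste}{\textsc{Waste}}
\newcommand{\TwoAges}{\textsc{TwoAges}}
\newcommand{\Periodic}{\textsc{Periodic}}
\newcommand{\Tfo}{T_{\mathrm{FO}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Checkpointing with fault prediction\\ beyond the first-order approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study when an application should checkpoint if a predictor of precision $p$ announces fault
dates. For periodic policies and a first-order estimate of the waste, Aupy, Robert, Vivien and
Zaidouni showed that a prediction should be trusted if and only if it falls at least $C_p/p$ into
the period, where $C_p$ is the length of a proactive checkpoint. We drop the approximation and
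optimize over all online, non-preemptive policies. For arbitrary exogenous faults, the optimal
decision is still given by a threshold, of which $C_p/p$ is in general only an upper bound. For
Poisson events announced exactly $C_p$ in advance, with $C_p$ at most the optimal period without
predictor, we give an optimal policy and its exact waste. In the same model, as faults become
rare, the waste of the earlier algorithm exceeds the optimum by a worst-case leading-order factor
of exactly $\frac12(1+\sqrt{1+4C/C_p})$, where $C$ is the length of a regular checkpoint. For
$C_p=C$ this is the golden ratio.
\end{abstract}

\section{Introduction}

A long computation on a large platform is interrupted by faults, and survives them by saving its
state. If the mean time between faults (MTBF) is $\mu$ and a checkpoint takes time $C$, the
formulas of Young~\cite{young} and Daly~\cite{daly} recommend a period close to $\sqrt{2\mu C}$.
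A fault predictor offers a second defense: a \emph{proactive} checkpoint, of length $C_p$, can be
taken just before an announced fault. But only a fraction $r$ of the faults are announced (the
\emph{recall}), and only a fraction $p$ of the predictions come true (the \emph{precision}).

Aupy, Robert, Vivien and Zaidouni~\cite{arvz} determined how to combine the two defenses. Their
main theorem says that, within a period of length $T$, a prediction should be trusted if and only
if it falls in $[C_p/p,\,T]$. This result has two limitations. It minimizes a first-order estimate
of the waste, which neglects the interaction between events of the same period. It also compares
only policies whose regular checkpoints follow a fixed periodic pattern. Both limitations are
most serious when the threshold matters most. Predictions arrive at rate $r/(p\mu)$, so if $C_p$
is comparable to $C$, the recall is not small, and $C_p/p$ is a fixed fraction of
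$\sqrt{2\mu C}$, then a period contains two or more predictions with a probability that does not
vanish as $\mu$ grows.

What remains of the threshold in an exact analysis? Which policy is really optimal, and how much
does the periodic algorithm lose? Our contributions are the following.
\begin{itemize}
\item For arbitrary faults that do not depend on the policy, and arbitrary lead times of at least
$C_p$, we prove an exact threshold rule on the time elapsed since the last checkpoint
(Theorem~\ref{th.general}). The threshold lies between $C_p/(p+(1-p)\varepsilon)$ and $C_p/p$.
Here $p$ is the conditional precision of the prediction, and $\varepsilon$ is an explicit measure
of the risk that follows a false alarm.
\item For Poisson events and lead time exactly $C_p$, we give a policy that is optimal among all
online, non-preemptive policies, together with its exact waste (Theorem~\ref{th.exact}). We assume
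only that $C_p$ does not exceed the optimal period without predictor. Any number of events may
occur between two checkpoints, and faults may strike checkpoints and recoveries. If $p<1$ and the
predictor is used, the threshold is strictly less than $C_p/p$.
\item In the same model, the waste of the algorithm of~\cite{arvz}, with its period capped at
$\mu$, is at most $\Phi=\frac12(1+\sqrt{1+4C/C_p})$ times the optimum, plus $O(1/\mu)$, uniformly
in $p$ and $r$ (Theorem~\ref{th.gap}). No choice of period and threshold achieves a smaller
constant than $\Phi$. The worst case has precision of order $\mu^{-1/2}$; for fixed precision the
loss is $O(1/\mu)$.
\end{itemize}

Section~\ref{sec.framework} sets up the model. Section~\ref{sec.general} treats arbitrary faults,
and Section~\ref{sec.exact} solves the Poisson case. Section~\ref{sec.gap} compares the solution
with periodic policies. Earlier work is reviewed in Section~\ref{sec.related}, and
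Section~\ref{sec.conclusion} concludes.

\begin{table}[h]
\centering
\begin{tabular}{rl}
$p$, $\bar p$, $r$ & Precision, its complement $1-p$, and recall\\
$\mu$, $D$, $R$ & MTBF, downtime, recovery time\\
$C$, $C_p$ & Lengths of regular and proactive checkpoints\\
$c$, $\bar C$, $\delta$ & $\min(C,C_p)$, \ $\max(C,C_p)$, \ and $\bar C-C_p=C-c$\\
$\lambda$, $\nu$, $\kappa$ & Rates of unpredicted faults, of predictions, and of all events\\
$Z$, $W$ & Length of a phase, and work saved during it
\end{tabular}
\caption{Notation.}
\end{table}

\section{Framework}
\label{sec.framework}

\subsection{Faults and predictor}

A fault destroys the work done since the last completed checkpoint, regular or proactive. It is
followed by a downtime $D$, during which faults have no effect, and by a recovery of length $R$,
which another fault may interrupt. A \emph{phase} runs from the end of a successful recovery (or
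from the start of the execution) to the next fault. Faults and predictions are \emph{exogenous}:
they do not depend on the decisions of the scheduler.

Consider one phase, with time measured from its start. Let $Z$ be its length, with $\E Z<\infty$.
A filtration $(\mathcal F_t)_{t\ge0}$ describes what the scheduler knows, including its own random
bits. As in~\cite{arvz}, predictions give exact dates. The predicted dates that can be acted upon
are $C_p\le\theta_1<\theta_2<\cdots$, and finitely many of them lie in any bounded interval. Each
is announced at least $C_p$ in advance, which means that $\theta_k-C_p$ is a stopping time. We put
$\theta_k=\infty$ if there is no $k$-th prediction.

\subsection{Checkpointing policies}

A \emph{policy} is a finite or infinite sequence of checkpoints. The $i$-th one is \emph{ordered}
at a stopping time $o_i\ge0$, its kind is decided at that time, and it occupies an interval
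$[t_i-c_i,t_i]$. There are two kinds, with $C,C_p>0$.
\begin{itemize}
\item A proactive checkpoint has $o_i=\theta_k-C_p$, $t_i=\theta_k$ and $c_i=C_p$, for some $k$.
We then say that prediction $k$ is \emph{trusted}. The checkpoint ends just in time for the
predicted fault, so it succeeds if $Z\ge t_i$.
\item A regular checkpoint can be ordered at any time, and has $t_i=o_i+\bar C$ and $c_i=C$. It
succeeds if $Z>t_i$.
\end{itemize}
Checkpoints do not overlap: $t_i-c_i\ge t_{i-1}$, where $t_0=0$. They are non-preemptive, so only
a fault cancels an order. The application works whenever it is not checkpointing.

If $C_p\le C$, a regular checkpoint simply starts when it is ordered. The case $C_p>C$ is motivated
in~\cite{arvz} by regular checkpoints that are cheap because they are planned. We model this by a
notice of length $C_p-C$, during which work goes on. Without some such restriction, a regular
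checkpoint could replace each proactive one.

\subsection{Fault rates}

Section~\ref{sec.general} assumes nothing about the law of the events.
Sections~\ref{sec.exact} and~\ref{sec.gap} use the \emph{Poisson model}, with $p,r\in(0,1]$.
Unpredicted faults and predicted dates form independent Poisson processes, of respective rates
\[
\lambda=\frac{1-r}{\mu},\qquad \nu=\frac{r}{p\mu};\qquad\text{we put }\kappa=\lambda+\nu .
\]
Each prediction is true with probability $p$, independently of everything else, and is announced
exactly $C_p$ before its date, as in~\cite{windows}. The scheduler observes only the announcements
and the faults that have struck. Faults form a Poisson process of rate $\lambda+p\nu=1/\mu$.

\subsection{Objective}

The work saved during a phase is
\begin{equation}
W=\sum_{i\ge1}(t_i-c_i-t_{i-1})\,\ind[\text{checkpoint $i$ succeeds}]\ \le\ Z .
\label{eq.work}
\end{equation}
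The phases do not depend on the policy, and each starts with no unsaved work. The expected total
saved work is therefore maximized by maximizing $\E W$ in each phase. (For a finite reservation,
treat its end as a fault.) This is the objective in Section~\ref{sec.general}.

In steady state, the \emph{waste} is
$\limsup_{t\to\infty}\big(1-\E[\text{work saved by time }t]/t\big)$. In the Poisson model, a
downtime together with the wait for the next fault lasts $\mu+D$ on average, and contains a
successful recovery with probability $e^{-R/\mu}$. Hence phases start every $(\mu+D)e^{R/\mu}$ time
units on average. Let $V$ be the largest achievable value of $\E W$, given the events dated before
the phase. By the renewal theorem, the optimal waste is
\begin{equation}
\Waste^*=1-\frac{V}{(\mu+D)\,e^{R/\mu}} .
\label{eq.waste}
\end{equation}

\section{Revisiting the threshold $C_p/p$}
\label{sec.general}

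We first compare the values of trusting and of ignoring one prediction, and then deduce the rule
for a whole phase.

\subsection{The value of one decision}

Fix $k$, and write $\theta=\theta_k$, $\mathcal G=\mathcal F_{\theta-C_p}$ and
$s=\Prob(Z\ge\theta\mid\mathcal G)$. If $s=0$, no checkpoint ordered at or after $\theta-C_p$ can
succeed, and the decision is irrelevant. We disregard such predictions and work on $\{s>0\}$.
Define
\[
p_k=\frac{\Prob(Z=\theta\mid\mathcal G)}{s},\qquad
\pi_k(y)=\frac{\Prob(\theta<Z\le\theta+y\mid\mathcal G)}{\Prob(Z>\theta\mid\mathcal G)},\qquad
\varepsilon_k=\inf_{y\in\mathbb Q,\ y\ge\bar C}\Big\{\frac Cy+\pi_k(y)\Big\},
\]
with $\pi_k=0$ if $p_k=1$. Thus $p_k$ is the precision of this prediction given all available
information, and we assume that it is positive. The quantity $\pi_k(y)$ is the probability of a
fault within time $y$ of a false alarm.

A policy is \emph{free} at prediction $k$ if all checkpoints ordered before $\theta-C_p$ end by
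$\theta-C_p$. Otherwise it cannot trust the prediction. For a free policy, the \emph{age}
$x\ge C_p$ of the prediction is the time from the end of the last checkpoint, or from the start of
the phase, to $\theta$. The age is $\mathcal G$-measurable.

A \emph{continuation} is a non-overlapping sequence of checkpoints, ordered at stopping times not
before $\theta-C_p$, that does not trust prediction $k$. It can be appended to any free policy,
whatever the age. Let $I$ indicate that its first checkpoint exists and succeeds. Let $W'$ be the
sum~\eqref{eq.work} computed for the continuation with $t_0=\theta$; its first term may be
negative. At age $x$ the continuation saves $xI+W'$, whose conditional mean is
\[
Ax+B,\qquad\text{where } A=\E[I\mid\mathcal G],\quad B=\E[W'\mid\mathcal G].
\]
The first checkpoint is either regular and ends at or after $\theta$, or proactive and ends after
$\theta$. In both cases it fails unless $Z>\theta$. Hence
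\begin{equation}
0\le A\le(1-p_k)s .
\label{eq.slope}
\end{equation}

Let $H(x)$ be the essential supremum of $Ax+B$ over all continuations. We fix a version of $H$ as
follows. The essential supremum of a family of random variables is the supremum of a countable
subfamily~\cite{ps}. Collect these subfamilies for all rational $x\ge0$ into one sequence
$(A_j,B_j)$, and put $H(x)=\sup_j(A_jx+B_j)$ for every real $x\ge0$. This is finite because
$W'\le Z$, and Lipschitz by~\eqref{eq.slope}. So every continuation satisfies, almost surely,
$Ax+B\le H(x)$ for all $x\geq0$. Conversely, given a $\mathcal G$-measurable $x$ and $\eta>0$,
follow the first $j$ with $A_jx+B_j\ge H(x)-\eta$. This $j$ is known at time $\theta-C_p$, so we
obtain a continuation whose value is within $\eta$ of $H(x)$. Thus $H(x)$ is the value of ignoring
the prediction.

\begin{proposition}
\label{prop.one}
At age $x$, the value of trusting prediction $k$ minus the value of ignoring it is
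\[
\Delta(x)=(x-C_p)s-\big(H(x)-H(0)\big).
\]
The function $\Delta$ is continuous and strictly increasing, and its zero $\beta_k$ satisfies
\begin{equation}
\frac{C_p}{p_k+(1-p_k)\,\varepsilon_k}\ \le\ \beta_k\ \le\ \frac{C_p}{p_k}.
\label{eq.sandwich}
\end{equation}
\end{proposition}

\begin{proof}
Call a continuation \emph{late} if none of its checkpoints starts before $\theta$. These are the
continuations that can follow the proactive checkpoint. Any continuation can be made late by
deleting its first checkpoint whenever that one starts before $\theta$, because the second one
starts at or after $t_1\ge\theta$. The deletion removes a non-positive term from $W'$ and does not
decrease the next term. So $H(0)$ is also the essential supremum of $B$ over late continuations,
and is approached by them. The value of trusting is therefore $(x-C_p)s+H(0)$, which gives the
formula for $\Delta$.

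By~\eqref{eq.slope}, $\Delta$ is continuous and $\Delta(x')-\Delta(x)\ge p_ks(x'-x)$ for $x'>x$.
Since $\Delta(0)=-C_ps$, there is a unique zero $\beta_k$, and $\beta_k\le C_p/p_k$.

For the lower bound, we show that the first checkpoint of a nearly optimal continuation is likely
to succeed. Fix $\eta>0$, a rational $y\ge\bar C$, and a late continuation with $B\ge H(0)-\eta$.
Put $J=\ind[Z>\theta+y]$. Modify the continuation as follows. If it has placed no order before
$\theta+y-\bar C$, order a regular checkpoint at that time, and keep only those of its own
checkpoints that start at or after $\theta+y$. Otherwise change nothing. We claim that the change
in $W'$ is always at least
\[
(y-C)J-yI .
\]
In the first case, any work done after $\theta+y$ that was saved is still saved. Of the work done
in $[\theta,\theta+y]$, at most $yI$ was saved before the change, and $(y-C)J$ is saved after it.
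In the second case, the first checkpoint ends before $\theta+y$. Then $I\ge J$ and the claimed
bound is non-positive. This proves the claim.

The modified continuation has value at most $H(0)\le B+\eta$ at age $0$. Taking conditional means
gives $yA\ge(y-C)\,\E[J\mid\mathcal G]-\eta$, where $\E[J\mid\mathcal G]=(1-p_k)(1-\pi_k(y))s$.
Moreover $H(x)-H(0)\ge Ax-\eta$. Let $\eta\to0$, use
$(1-C/y)(1-\pi_k(y))\ge1-C/y-\pi_k(y)$, and optimize over $y$:
\[
H(x)-H(0)\ \ge\ (1-p_k)(1-\varepsilon_k)\,s\,x .
\]
At $x=\beta_k$ the left-hand side equals $(\beta_k-C_p)s$, and the lower bound follows.
\end{proof}

\subsection{The exact threshold rule}

The thresholds $\beta_k$ depend on the information available at time $\theta_k-C_p$, but not on
the policy. They can be applied to all predictions at once.

\begin{theorem}
\label{th.general}
Consider arbitrary exogenous faults and predictions with $\E Z<\infty$, lead times at least $C_p$,
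and $p_k>0$. The thresholds $\beta_k$ satisfy~\eqref{eq.sandwich}, and the supremum of $\E W$ over
all policies equals its supremum over the policies that obey the following rule:
\begin{center}
when free, trust prediction $k$ if and only if its age is at least $\beta_k$.
\end{center}
Every optimal policy obeys this rule almost surely, except possibly when the age equals $\beta_k$.
\end{theorem}

\begin{proof}
Take a policy, an index $k$ and $\eta>0$. The event $\Gamma$ that the policy is free at $k$ and
violates the rule belongs to $\mathcal F_{\theta_k-C_p}$. On $\Gamma$, reverse the decision and
follow it with a continuation that is optimal up to $\eta$. The checkpoints ordered earlier, and
the work that they save, are unchanged. By Proposition~\ref{prop.one}, the change in $\E W$ is at
least $\E[\,|\Delta(x)|\,\ind_\Gamma]-\eta$. For an optimal policy this forces $\Delta(x)=0$ almost
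surely on $\Gamma$, which is the last assertion.

Now apply this operation for $k=1,2,\dots$ in turn, with tolerances $\eta2^{-k}$. Step $k$ changes
no order placed before $\theta_k-C_p$, and $\theta_k\to\infty$. The successive policies therefore
stabilize on every bounded interval, and the limit policy obeys the rule at every prediction. The
saved work is eventually constant along the sequence and is bounded by $Z$. By dominated
convergence, the limit policy loses at most $\eta$ with respect to the original one.
\end{proof}

So one half of the theorem of~\cite{arvz} is exact for every fault law, provided that age is
counted from the last checkpoint of either kind: beyond $C_p/p_k$, a prediction should be trusted.
The other half is recovered when $\varepsilon_k\ll p_k$. For instance, if $\pi_k(y)\le zy$ for all
$y$ and $\sqrt{C/z}\ge\bar C$, then $\varepsilon_k\le2\sqrt{zC}$.

\section{Exact solution of the Poisson model}
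\label{sec.exact}

In this section the time unit is $\mu$. Thus $\lambda+p\nu=1$ and $\kappa=1+\bar p\nu$. We put
\[
\sigma=\frac\nu\kappa=\frac{r}{r+p(1-r)},\qquad a=e^{-\delta}.
\]

\subsection{Policies with two ages}

The policy $\TwoAges(\beta,T)$ resets the age to $0$ at the start of each phase and at the end of
\emph{every} checkpoint. Let $U=T-\delta$, and require $C_p\le\beta\le U\le\infty$.
\begin{itemize}
\item The policy trusts the first prediction whose date has an age in $[\beta,U)$.
\item If there is none, it takes a regular checkpoint that ends at age $T$.
\end{itemize}
The regular checkpoint is ordered at age $U-C_p\ge0$, when the predictions dated up to age $U$ are
known. If $T=\infty$ there are no regular checkpoints.

The following criterion certifies that such a policy is at least as good as every other policy,
including randomized and history-dependent ones. For a number $V>0$ and a function $h$, define
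\[
f(u)=u-C_p+\bar pV,\qquad g(u)=a\,(u-c+V),\qquad d(u)=f(u)-\bar p\,h(u),
\]
and write $d^+=\max(d,0)$.

\begin{proposition}
\label{prop.verif}
Let $h\ge0$ be continuously differentiable on $[0,\infty)$, with bounded derivative and $h(0)=V$.
Suppose that $\beta<\infty$ and:\\
(i) $d\le0$ on $[0,\beta)$ and $d\ge0$ on $[\beta,U)$;\\
(ii) $h'-h+\nu d^+\le0$ everywhere, with equality on $[0,U)$;\\
(iii) $h\ge g$ on $[c,\infty)$, with equality at $U$ if $U<\infty$.\\
Then $\E W\le V$ for every policy, with equality for $\TwoAges(\beta,U+\delta)$.
\end{proposition}

\begin{proof}
The start of a phase is determined by the events dated before it. The events dated after it are
therefore fresh Poisson processes, even though some are already announced. Let $N_u$ count the
predictions dated in $(0,u]$. Let $\mathcal H_u$ be generated by $(N_v)_{v\le u}$, the random bits,
and the events dated before the phase. It says nothing about which predictions of the phase are
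true. Given $\mathcal H_\infty$, the probability of $Z>u$ is
\[
S_u=e^{-\lambda u}\,\bar p^{\,N_u}\qquad(0^0=1),
\]
and the probability of $Z\ge u$ is the left limit $S_{u-}$.

Until the fault strikes, the policy places the orders that it would place if no fault ever struck.
We may thus regard $o_i+C_p$ as an $(\mathcal H_u)$-stopping time at which the kind of the
checkpoint is known. The date $t_i$ equals this stopping time for a proactive checkpoint, and
exceeds it by $\delta$ for a regular one. Let $W_i$ be the $i$-th term of~\eqref{eq.work}, and put
$S_\infty=0$. We claim that
\begin{equation}
\E W_i+V\,\E S_{t_i}\ \le\ V\,\E S_{t_{i-1}} .
\label{eq.step}
\end{equation}
By the strong Markov property at $t_{i-1}$ and the product form of $S$, it suffices to treat the
case $t_{i-1}=0$. Let $\tau=o_i+C_p$; we use only that $\tau\ge c$, which follows from the
non-overlap condition. Consider the process
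\[
X_u=S_u\,h(u)+\int_{(0,u]}S_{v-}\,d^+(v)\,\mathrm dN_v .
\]
The process $S$ decays at rate $\lambda$ and is multiplied by $\bar p$ at rate $\nu$, so its drift
is $-(\lambda+p\nu)S=-S$. Hence the drift of $X$ is $S\,(h'-h+\nu d^+)$. By~(ii), $X$ is a
non-negative supermartingale, and $X_0=V$.

Given $\mathcal H_\tau$, a regular checkpoint contributes to the left-hand side of~\eqref{eq.step}
the amount
\[
(\tau+\delta-C+V)\,\E[S_{\tau+\delta}\mid\mathcal H_\tau]=S_\tau\,g(\tau),
\]
which is at most $X_\tau$ by~(iii). For a proactive checkpoint we have $S_\tau=\bar pS_{\tau-}$,
and the contribution is
\[
S_{\tau-}\,f(\tau)=S_\tau\,h(\tau)+S_{\tau-}\,d(\tau)\ \le\ X_\tau .
\]
Optional stopping gives~\eqref{eq.step}, and summing over $i$ gives $\E W\le V$.

For $\TwoAges$, the contribution equals $X_\tau$ almost surely, by~(i) and~(iii). Since
$\tau\le U$, the stopped process is a martingale by~(ii). It is bounded by a constant times
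$1+\tau$, and $\E\tau\le\beta+1/\nu$. So~\eqref{eq.step} is an equality. As $t_i\ge ic$, we have
$\E S_{t_i}\to0$, whence $\E W=V$.
\end{proof}

\subsection{Waste minimization}

Let $T_0$ be the positive root of $T_0=C+1-e^{-T_0}$. This is the classical optimal period without
predictor~\cite{bougeret}, and it saves $(T_0-C)/(e^{T_0}-1)=e^{-T_0}$ per phase.

For $\rho\in(0,1]$, define $\beta>0$ and $V$ by
\begin{equation}
\beta=C_p+\bar p\,\rho\,(1-e^{-\beta}),\qquad V=\rho\,e^{-\beta}.
\label{eq.beta}
\end{equation}
Since $\bar p\rho<1$, the first equation is a contraction on $[0,\infty)$. Its root is unique and
depends smoothly on $\rho$. When $a>\sigma$, define also
\begin{equation}
U=\frac{a+\kappa a\,(c-V)+\nu\,(\bar pV-C_p)}{\kappa a-\nu},
\label{eq.U}
\end{equation}
which is the zero of the decreasing affine function $G=a-\kappa g+\nu f$.

\begin{theorem}
\label{th.exact}
In the Poisson model (lead time $C_p$, time unit $\mu$), assume that $C_p\le T_0$, as is always
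the case if $C_p\le C$. Then $\TwoAges(\beta,T)$ minimizes the waste over all policies, and
$\Waste^*=1-Ve^{-R}/(1+D)$, for the following values.
\begin{itemize}
\item[(a)] If $C_p\ge pT_0+\bar pC$, then $\beta=T=T_0$ and $V=e^{-T_0}$. No prediction is trusted.
\item[(b)] If $C_p<pT_0+\bar pC$ and $a\le\sigma$, then $T=\infty$, and $\beta$ and $V$ are given
by~\eqref{eq.beta} with $\rho=\sigma$. No regular checkpoint is taken.
\item[(c)] If $C_p<pT_0+\bar pC$ and $a>\sigma$, then $T=U+\delta$, and $\beta$, $V$ and $U$ are
given by~\eqref{eq.beta} and~\eqref{eq.U}, where $\rho$ is the unique solution in $(\sigma,a)$ of
\begin{equation}
\rho=\sigma+(a-\sigma)\,e^{-\kappa(U-\beta)} .
\label{eq.rho}
\end{equation}
\end{itemize}
In cases (b) and (c), $\beta<C_p/p$ whenever $p<1$.
\end{theorem}

\begin{proof}
In each case we construct a function $h$ for Proposition~\ref{prop.verif}; the waste then follows
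from~\eqref{eq.waste}. Each $h$ will be convex with $0<h'\le1$, so that $d'=1-\bar ph'\ge p$.

\emph{Case (a).} Here $C_p>C$, so $\delta=0$, $a=1$ and $c=C$. Put $h(u)=Ve^u$ for $u\le T_0$, and
$h=g$ beyond. Both pieces have value $1$ and slope $1$ at $T_0$, so (iii) follows from convexity.
We have $d(T_0)=T_0-C_p-\bar p(T_0-C)\le0$, which gives (i), and also (ii) on $[0,T_0]$. For
$u>T_0$ we have $h'-h=-(u-T_0)$ and $\nu d^+\le p\nu(u-T_0)$. Since $p\nu\le1$, (ii) holds there
too.

\emph{An inequality for cases (b) and (c).} We show that
\begin{equation}
\beta-c+V<1\qquad\text{when }\rho=a .
\label{eq.aux}
\end{equation}
If $C_p\le C$, then~\eqref{eq.beta} gives $\beta-c+V=\bar p\rho+pV<1$. If $C_p>C$, then
$\rho=a=1$. The hypothesis $C_p<pT_0+\bar pC$ reads $C_p+\bar p(1-e^{-T_0})<T_0$, which implies
$\beta<T_0$. Hence $\beta+e^{-\beta}<T_0+e^{-T_0}=1+C$, and this is~\eqref{eq.aux}.

\emph{Existence of $\rho$ in case (c).} By~\eqref{eq.beta}, $f(\beta)=\bar p\rho$. At $\rho=a$
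this gives $G(\beta)=\kappa a\,\big(1-(\beta-c+V)\big)>0$, so $U>\beta$, and the left-hand side
of~\eqref{eq.rho} exceeds the right-hand side. At $\rho=\sigma$ the opposite holds. By continuity
there is a solution in $(\sigma,a)$. Any such solution has $U>\beta$. We fix one.

\emph{Conditions (i) and (ii) in cases (b) and (c).} Define a continuous function $h$ by
\[
h(u)=Ve^u\ \text{ on }[0,\beta],\qquad
h'(u)=\sigma+(\rho-\sigma)e^{\kappa(u-\beta)}\ \text{ on }[\beta,U),\qquad
h'(u)=a\ \text{ on }[U,\infty),
\]
where $U=\infty$ in case (b). The slopes match at $\beta$ by~\eqref{eq.beta}, and at $U$
by~\eqref{eq.rho}. So $h$ is continuously differentiable and convex, with $0<h'\le1$. Since
$h(\beta)=\rho$, we have $d(\beta)=0$. This gives (i), and also (ii) on $[0,\beta]$. On
$[\beta,\infty)$ the expression in (ii) equals $h'-\kappa h+\nu f$. It vanishes at $\beta$. Its
derivative $h''-\kappa h'+\nu$ is zero on $(\beta,U)$ and equals $\nu-\kappa a<0$ beyond $U$. This
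proves (ii).

\emph{Condition (iii).} In case (c), we have just seen that $a-\kappa h(U)+\nu f(U)=0$. Comparing
with $G(U)=0$ gives $h(U)=g(U)$. Hence $g$ is the tangent at $U$ to the convex function $h$, and
$h\ge g$.

In case (b) with $C_p\le C$, the inequality $d\le0$ gives $u-C_p\le\bar p\,(h-V)\le h-V$ on
$[c,\beta]$, so $g\le h$ there. Beyond $\beta$ we have $h'=\sigma\ge a=g'$.

In case (b) with $C_p>C$, we have $\rho=\sigma=a=1$. Then $h-g$ decreases up to $\beta$ and is
constant afterwards. Its value at $\beta$ is $1-(\beta-c+V)$, which is positive by~\eqref{eq.aux}.

\emph{Remaining assertions.} We have shown that every solution of~\eqref{eq.rho} in $(\sigma,a)$
yields the optimal value $V$. Differentiating~\eqref{eq.beta} gives
\[
\rho\,\frac{\mathrm d\beta}{\mathrm d\rho}
=\frac{\bar p\rho-\bar p\rho e^{-\beta}}{1-\bar p\rho e^{-\beta}}<1 ,
\]
so $V=\rho e^{-\beta}$ is strictly increasing in $\rho$, and the solution is unique. Finally, if
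$p<1$, then~\eqref{eq.beta} gives $\beta<C_p+\bar p\beta$, that is, $\beta<C_p/p$.
\end{proof}

Three consequences are worth recording, in the original time unit.
\begin{itemize}
\item If $C_p=C$ and $r<1$, then case (c) applies, and $T=C+(\mu-V)/(1-r)$ exactly.
\item Equation~\eqref{eq.beta} becomes $\beta=C_p+\bar p\rho\mu(1-e^{-\beta/\mu})$. The value
$C_p/p$ results from replacing $\rho$ by $1$ and linearizing the exponential.
\item Regular checkpoints can be dispensed with even when some faults are unpredicted. By case
(b), this happens as soon as $C-C_p\ge\mu\ln\big(1+p(1-r)/r\big)$.
\end{itemize}

\section{The price of periodic policies}
\label{sec.gap}

We stay in the Poisson model, fix $C$, $C_p$, $D$ and $R$, and let $\mu$ grow. In the proofs the
time unit is again $\mu$, so that $C\to0$ while $C_p/C$, $D/C$ and $R/C$ are fixed. All implied
constants depend only on these three ratios, and in particular not on $p$ or $r$. We have
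$T_0\sim\sqrt{2C}$, so Theorem~\ref{th.exact} applies. With $\ell=1-V$,
\begin{equation}
\ell\le1-e^{-T_0}=O(\sqrt C),\qquad \Waste^*=\ell+O(C).
\label{eq.ell}
\end{equation}
Let $\Phi>1$ be the root of $\Phi^2-\Phi=C/C_p$.

\subsection{Periodic policies}

The policy $\Periodic(b,T)$, for $T>\bar C$, cuts the work into chunks of size $w=T-C$, each
followed by a regular checkpoint. The \emph{position} $x\in[0,w]$ is the progress within the
current chunk. The regular checkpoint is ordered at position $w'=T-\bar C$. A prediction announced
while the application works at a position $x<w'$ is trusted if and only if $x+C_p\ge b$. All other
predictions are ignored. After a proactive checkpoint or a recovery, the chunk resumes from the
saved position.

The algorithm of~\cite{arvz} takes $b=C_p/p$ and chooses $T$ to minimize a first-order estimate.
To write this estimate, put
\[
F(b,T)=\frac{C+\nu C_p(T-b)+\frac12(rb^2+\lambda T^2)}{T},\qquad
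F(T)=\min_{0\le b\le T}F(b,T).
\]
The minimum is attained at $b=\min(T,C_p/p)$. The estimate $\widetilde W(T)$
of~\cite[Section~4.2]{arvz} is then given by
\begin{equation}
1-\widetilde W(T)=\Big(1-\frac CT\Big)\big(1-\widetilde W_{\rm fault}(T)\big),\qquad
\widetilde W_{\rm fault}(T)=F(T)-\frac CT+D+R .
\label{eq.fo}
\end{equation}
Let $\Tfo$ minimize $\widetilde W$ over $[\bar C,\mu]$. The cap at $\mu$ keeps the period finite
when $r=1$.

\subsection{Worst-case loss}

For the upper bound we turn the optimal policy into a periodic one, by stretching its mean ages
by the factor $\Phi$.

\begin{proposition}
\label{prop.stretch}
$F(\Tfo)\le\min\{\Phi\ell,\ \ell+\nu C\}+O(C)$.
\end{proposition}

\begin{proof}
Run the policy of Theorem~\ref{th.exact}. A \emph{segment} starts at age $0$ and ends with the
next completed checkpoint or fault. For $u<U$, let $m(u)$ be the probability that a segment is
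still running at age $u$. Put
\[
b_1=\int_0^\beta m,\qquad T_1=\int_0^Um,\qquad P=\nu\,(T_1-b_1),\qquad
Q=\tfrac12\,(rb_1^2+\lambda T_1^2).
\]
Then $P$ is the probability that the segment ends with a proactive checkpoint, and the mean length
$L$ of a segment lies in $[T_1,T_1+\delta]$. Faults have rate $1$, so a segment ends with a fault
with probability $L$. It thus ends with a completed regular checkpoint with probability at least
$1-P-L$.

A phase has mean length $1$, and on average $\ell$ of it is not saved as work. By Wald's identity,
the mean unsaved time in a segment is $\ell L$. This time is $C_p$ or $C$ if a checkpoint
completes, and is the whole segment otherwise. The latter occurs at age $u<U$ with density
$(\lambda+r\ind[u<\beta])\,m(u)$. As $0\le m\le1$, we have
$\int_0^zu\,m(u)\,\mathrm du\ge\frac12(\int_0^zm)^2$ for every $z$. Therefore
\begin{equation}
K:=C_pP+C(1-P)+Q\ \le\ (\ell+C)\,L .
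\label{eq.K}
\end{equation}
Since $K\ge c$, it follows from~\eqref{eq.ell} that $L=\Omega(\sqrt C)$. Hence
$T_1=\Omega(\sqrt C)$, $L/T_1=1+O(\sqrt C)$, and $K/T_1\le\ell+O(C)$.

For any $\phi>0$,
\begin{equation}
T_1\,F(\phi b_1,\phi T_1)=C/\phi+C_pP+\phi\,Q .
\label{eq.scale}
\end{equation}
For $\phi=1$ this equals $K+CP\le K+\nu CT_1$. For $\phi=\Phi$ it is at most $\Phi K$, because
\[
C/\Phi+C_pP\ \le\ \Phi\,\big(C_pP+C(1-P)\big).
\]
Indeed, both sides are affine in $P\in[0,1]$, the inequality is clear at $P=0$, and at $P=1$ it is
an equality by the definition of $\Phi$.

In both cases $\phi T_1>\bar C$ for small $C$. If $\phi T_1>1$, we lower $\phi$ to $1/T_1$, which
by~\eqref{eq.scale} increases $F$ by at most $C$. So some $T\in[\bar C,1]$ has
$F(T)\le\Lambda+O(C)$, where $\Lambda=\min\{\Phi\ell,\ell+\nu C\}=O(\sqrt C)$.

It follows that $\widetilde W(\Tfo)\le\widetilde W(T)\le F(T)+D+R\le\Lambda+O(C)$. The two factors
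in~\eqref{eq.fo} are at most $1$ and the first is non-negative. So $C/\Tfo$ and
$\widetilde W_{\rm fault}(\Tfo)$ are both $O(\sqrt C)$, and their product is $O(C)$.
Expanding~\eqref{eq.fo} gives $F(\Tfo)\le\widetilde W(\Tfo)+O(C)$.
\end{proof}

Next we relate $F$ to the true waste $\omega$ of a periodic policy. In the next two proofs, a
\emph{rate} is an expected total over $[0,t]$ divided by $t$, and we omit boundary terms that
vanish as $t\to\infty$. Let $\gamma$ be the rate of completed chunks, so that $\gamma w=1-\omega$.
Let $n(x)$ be the rate at which position $x$ is executed. Then $n\ge\gamma$ and
$\int_0^w(n-\gamma)\le\omega$. Hence, for every bounded function $\psi\ge0$,
\begin{equation}
\int_0^wn\,\psi\ \le\ \gamma\int_0^w\psi+\omega\,\sup\psi .
\label{eq.occup}
\end{equation}
Announcements, true announcements and unpredicted faults are Poisson processes of rates $\nu$, $r$
and $\lambda$, and the state of the execution depends only on their past. The rate at which each
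of them occurs in a given set of states is therefore its Poisson rate times the fraction of time
spent in those states.

\begin{proposition}
\label{prop.true}
If $\bar C<T\le1$ and $F(T)=O(\sqrt C)$, then $\Periodic(C_p/p,T)$ has waste at most $F(T)+O(C)$.
\end{proposition}

\begin{proof}
Write $F=F(T)$ and $b=\min(T,C_p/p)$. Clearly $\lambda T\le2F$. If $b=T$, no prediction is trusted
and $rb\le2F$. If $b<T$, then $rb=\nu C_p$ and $F\ge\nu C_p\big(1-b/(2T)\big)$, so
$rb=\nu C_p\le2F$. We bound the four sources of waste, using~\eqref{eq.occup}.

\smallskip\noindent(1) \textbf{Regular checkpoints and restarts.} Completed regular checkpoints
cost $\gamma C$. Interrupted ones, downtimes and recoveries cost $O(C)$ per fault, hence $O(C)$.

\smallskip\noindent(2) \textbf{Proactive checkpoints.} The positions where predictions are trusted
form an interval of length at most $T-b$. The cost is at most $\gamma\nu C_p(T-b)+2F\omega$.

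\smallskip\noindent(3) \textbf{Work destroyed by unpredicted faults.} Such a fault destroys at most
$x$ if the application is working at position $x$. It destroys at most $T$ if the application is
checkpointing, which it does for a fraction at most $\omega$ of the time. The cost is at most
$\gamma\lambda T^2/2+4F\omega$.

\smallskip\noindent(4) \textbf{Work destroyed by predicted faults.} At most $C_p$ of work is done
between the announcement and the fault, which costs $O(C)$. Consider the work done before the
announcement. If the prediction is trusted, or is announced during a proactive checkpoint, a
downtime or a recovery, this work is already saved or already lost when the fault strikes. Two
cases remain. The prediction may be ignored at a position $x<b$. The loss is then at most $x$, for
a cost of at most $\gamma rb^2/2+2F\omega$. Or it may be announced between the order and the end of
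a regular checkpoint. These states occupy a fraction at most $\bar C(\gamma+1)$ of the time, and
the loss is at most $w$. As $\gamma w\le1$ and $w\le1$, the cost is $O(C)$.

\smallskip
Adding up, $\omega\le\gamma TF+8F\omega+O(C)$. Since $C/T\le F$, we have
$\gamma T\le T/w=1+O(\sqrt C)$. Hence $\omega\le F+O(C)$.
\end{proof}

The worst predictor is one for which trusting every prediction costs as much as using none.

\begin{proposition}
\label{prop.lower}
Let $\omega_0=\sqrt{2C}$, $r=1$ and $p=C_p/\omega_0$. Then $\Waste^*=\omega_0/\Phi+O(C)$, whereas
every policy $\Periodic(b,T)$ has waste at least $\omega_0-O(C)$.
\end{proposition}

\begin{proof}
For small $C$ we have $p<1$. Since $C=T_0-1+e^{-T_0}\le T_0^2/2$, we have $pT_0\ge C_p$. Also
$\sigma=1$, so case (b) of Theorem~\ref{th.exact} applies. It gives $V=e^{-\beta}$,
$\beta<\omega_0$, and $C_p=p\beta+\bar p\,(\beta-1+e^{-\beta})$. With $\xi=\beta/\omega_0$, the
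last equation reads
\[
C_p=C_p\,\xi+C\,\xi^2\big(1+O(\sqrt C)\big).
\]
Hence $\xi=1/\Phi+O(\sqrt C)$, and the first assertion follows from~\eqref{eq.ell}.

Now run $\Periodic(b,T)$. It trusts predictions at the positions of an interval $[b',w')$, where
$0\le b'\le w'$. Call an instant \emph{clean} if no true prediction announced earlier is still
pending. Work done at a position $x<w'$ at an unclean instant is destroyed, since any checkpoint
ordered from then on ends after the pending fault. So each position $x<w'$ is executed at clean
instants at a rate of at least $\gamma$.

Consider an announcement at such an instant. There are no unpredicted faults. If $x\ge b'$, the
announcement therefore triggers a proactive checkpoint that runs for its whole length. If $x<b'$
and the prediction is true, its fault destroys at least $x$ units of work, because no checkpoint
is ever taken at a position in $(0,b')$. All these losses are disjoint. Using $\nu C_p=\omega_0$
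and $C+b'^2/2\ge\omega_0b'$, we obtain
\[
\omega\ \ge\ \gamma\,\big(C+\tfrac12b'^2+\omega_0(w'-b')\big)\ \ge\ \gamma Y,
\qquad\text{where }Y=\max(C,\omega_0w').
\]
Finally $\gamma=(1-\omega)/w$ and $w\le w'+\bar C\le Y\,(1/\omega_0+\bar C/C)$. Thus
$\omega\ge(1-\omega)\,\omega_0/(1+\omega_0\bar C/C)$, which gives $\omega\ge\omega_0-O(C)$.
\end{proof}

We can now state the comparison, in the original time unit.

\begin{theorem}
\label{th.gap}
In the Poisson model, fix $C,C_p,D,R$, let $\mu\to\infty$, and put
$\Phi=\frac12\big(1+\sqrt{1+4C/C_p}\big)$. Uniformly in $p,r\in(0,1]$, the waste of
$\Periodic(C_p/p,\Tfo)$ is at most
\[
\min\Big\{\Phi\cdot\Waste^*,\ \ \Waste^*+\frac{rC}{p\mu}\Big\}+O(1/\mu).
\]
The constant $\Phi$ is the best possible. For $r=1$ and $p=C_p/\sqrt{2\mu C}$, the optimal waste
is of order $\mu^{-1/2}$, and every policy $\Periodic(b,T)$ has waste at least
$\big(\Phi-O(\mu^{-1/2})\big)\,\Waste^*$.
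\end{theorem}

\begin{proof}
By Proposition~\ref{prop.stretch} and~\eqref{eq.ell}, the period $\Tfo$ satisfies the hypotheses of
Proposition~\ref{prop.true}. These two propositions and~\eqref{eq.ell} give the upper bound. The
lower bound is Proposition~\ref{prop.lower}.
\end{proof}

For the three scenarios of~\cite{arvz}, namely $C_p=2C$, $C_p=C$ and $C_p=0.1\,C$, the factor
$\Phi$ is about $1.37$, $1.62$ and $3.70$. It is unbounded as $C_p/C\to0$.

\subsection{A numerical example}

Table~\ref{tab.num} evaluates Theorem~\ref{th.exact} on the largest Exponential platform
of~\cite{arvz}, for its two predictors. The last column is derived from the rounded execution times
simulated there: $9.5$ and $10.7$ days, for a job of $6.96$ days. We did not rerun these
simulations, so the comparison is indicative. Without predictor, the exact waste and the simulated
one both round to $0.40$.

\begin{table}[h]
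\centering
\begin{tabular}{cc|cc|c|cc}
$p$ & $r$ & $C_p/p$ & $\beta$ & $T$ & $\Waste^*$ & Waste simulated in~\cite{arvz}\\\hline
$0.82$ & $0.85$ & $732$ s & $710$ s & $9430$ s & $0.245$ & $0.27$\\
$0.4$ & $0.7$ & $1500$ s & $1180$ s & $6680$ s & $0.306$ & $0.35$
\end{tabular}
\caption{Approximate optimal parameters for $\mu=7519$ s, $C=C_p=R=600$ s and $D=60$ s.}
\label{tab.num}
\end{table}

\section{Related work}
\label{sec.related}

The model of the predictor, the two checkpoint lengths and the idea of a trust threshold come
from~\cite{arvz}, which is the closest work to ours. Gainaru et al.~\cite{gainaru} had proposed
Young's formula with the MTBF of unpredicted faults, and Bouguerra et al.~\cite{bouguerra} model
and evaluate a system that couples proactive and periodic checkpoints. The analysis
of~\cite{arvz} was extended to prediction windows in~\cite{windows}, under the hypothesis of at
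most one event per period, and to several kinds of proactive actions by Zhu et al.~\cite{zhu}.
See~\cite{dhr} for a survey. We know of no earlier result that gives the exact optimum over all
online policies with an imperfect predictor, or the worst-case loss of periodic policies against
it.

Without a predictor, the exact solution for Exponential faults is known. It is proved by Bougeret
et al.~\cite{bougeret}, who also use the expected work before the next fault as an objective.
Benoit et al.~\cite{benoit} develop a related approach for faults that are not memoryless.
L'Ecuyer and Malenfant~\cite{lecuyer} compute checkpointing strategies by Markov renewal
programming.

Policies with two control limits appear in other settings. Ziv and Bruck~\cite{ziv} use them when
the cost of a checkpoint varies over time. In maintenance theory, Dekker and Dijkstra~\cite{dekker}
study an age limit for replacement at Poisson opportunities, and Dagpunar~\cite{dagpunar} adds a
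second limit for a forced replacement. The shape of $\TwoAges$ is thus not new. Our problem differs
in that each opportunity is also a threat, and that actions take time and can fail. The essential
supremum and supermartingale arguments that we use are standard tools of optimal
stopping~\cite{ps}.

\section{Conclusion}
\label{sec.conclusion}

The threshold structure found in~\cite{arvz} holds without approximation for arbitrary exogenous
faults, with $C_p/p$ as an upper bound on the threshold. For Poisson events with lead time $C_p$,
the whole optimal policy is explicit: it uses two ages and restarts its clock after every
checkpoint. In that model, periodic threshold policies lose a worst-case leading-order factor of
exactly $\Phi$.

Several questions remain open. Theorem~\ref{th.general} allows any lead time of at least $C_p$,
but it does not place the regular checkpoints or assert that an optimal policy exists. With longer
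lead times a scheduler can move its regular checkpoints in view of later predictions, so
Theorem~\ref{th.exact} then gives only an achievable waste. Explicit optimal policies for longer
lead times, for Weibull faults and for prediction windows are natural next steps.

\end{document}
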